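\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\1}{\mathbf{1}}

\title{Variance Weighted KS Statistics under Feedback:\\
A Memory Threshold for the Extreme Value Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds the null distribution of variance weighted Kolmogorov-Smirnov statistics when a scalar covariate responds to past outcomes and the moment inequality holds conditionally on the past. Assume moment conditions and a bound on conditional densities that allows for unit roots, and omit very sparse windows. Then the extreme value limit known for iid data holds whenever the data are driven by a Markov state whose information content is below the number of disjoint windows by a power of $\log n$. Stationarity, mixing and strict exogeneity are not needed. The threshold is sharp up to logarithmic factors: just above it, the usual test can reject a true null with probability tending to one. For bounded outcomes and evenly spread covariates, the worst case over all feedback rules changes the coefficient of the iterated logarithm in the critical value from $3/2$ to $5/2$.
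\end{abstract}

\section{Introduction}

This paper asks how much dependence the analytic critical values for variance weighted Kolmogorov-Smirnov (KS) statistics can withstand. With iid data and a scalar covariate, Armstrong (2012) obtains an extreme value limit in which the data generating process enters through one number $c$, the total variance divided by the smallest variance allowed for a window. In time series and in adaptively collected samples, later covariates depend on earlier outcomes. The data then help to determine their own windows, and it is not clear that so simple a limit should survive.

The answer depends on how much the process remembers. Theorem \ref{main_thm} shows that the iid limit holds, with the same formula, if the data are driven by a Markov state that carries less information than $c$, by a power of $\log n$. It assumes moment conditions and a bound on the conditional densities of the covariate, and it omits windows in which the data are very sparse. The feedback may be nonlinear, discontinuous and time varying. In a predictive regression with a first order autoregressive covariate, the test is valid uniformly over stationary, nearly integrated and unit root covariates, whatever the dependence between the two innovations. Theorem \ref{feedback_thm} shows that memory of order $c(\log n)^2$ is enough to push the size to one. It also determines the cost of unrestricted memory for bounded outcomes and evenly spread covariates: the term $\frac32\log\log c$ in the critical value becomes $\frac52\log\log c$.

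The closest work is Armstrong (2012), along with Armstrong and Chan (2016), who allow several covariates, and Chetverikov (2018), who uses simulated critical values. All three assume independent observations. From the first I take the idea of measuring the covariate in units of accumulated variance and then applying a theorem of Kabluchko (2007). That paper conditions on the covariates and sorts the sample. This step is unavailable here, since the covariates may reveal the outcomes exactly, as they do when $X_{t+1}=X_t+Y_t$. I condition instead on the state at a small number of dates. An information inequality shows that this biases only a few windows, and a stopping time argument shows that those windows do not produce the maximum.

For time series, extreme value limits for kernel estimators with one bandwidth are given by Liu and Wu (2010) in the stationary case and by Li, Liu, Wang and Wu (2017) for a unit root regressor. Kasparis, Andreou and Phillips (2015) and Duffy (2017) test a predictive regression at a fixed finite set of points, and the latter proves uniformity in the autoregressive root. This literature allows some linear processes with an infinite dimensional state, for which I do not verify the memory condition. Multiscale tests are developed by Brutsche and Rohde (2024) for ergodic diffusions and by K\"ohne and Mies (2025) for windows in time. The Gaussian approximations for martingales of Belloni and Oliveira (2018) and Cattaneo, Masini and Underwood (2025) need the predictable covariance to be close to a matrix known at the outset, which fails at a unit root. For other tests of conditional moment inequalities and for power comparisons, see Andrews and Shi (2013), Chernozhukov, Lee and Rosen (2013) and Armstrong (2014).

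Several ideas in the proofs are borrowed. Bounding a conditional mean by mutual information is the device of Russo and Zou (2016) and Xu and Raginsky (2017). That a small memory cannot find one unusual coordinate among many is the theme of Shamir (2014). The proof of Theorem \ref{feedback_thm} uses mixtures of exponential supermartingales (see de la Pe\~na, Lai and Shao, 2009) and the double sum method of Pickands (1969).

\section{Setup}

We observe $(X_1,Y_1),\ldots,(X_n,Y_n)$. There is a filtration $(\F_t)$ such that the scalar covariate $X_t$ is $\F_{t-1}$ measurable and the outcome $Y_t$ is $\F_t$ measurable. The null hypothesis is
\begin{align}\label{null_eq}
E(Y_t|\F_{t-1})\ge 0 \quad\text{a.s. for all } t.
\end{align}
For iid data this is the usual conditional moment inequality. In general it is stronger than $E(Y_t|X_t)\ge0$. When $Y_t$ is a moment function evaluated at a parameter value, inverting the test gives a confidence region. The distribution of the data may change with $n$, so the results are uniform over processes that satisfy the conditions with common constants.

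For an interval $I$ of length $|I|$, let
\begin{align*}
\hat M(I)=\sum_{t=1}^n Y_t\1\{X_t\in I\},\qquad
\hat V(I)=\sum_{t=1}^n Y_t^2\1\{X_t\in I\}.
\end{align*}
Write $\hat V=\hat V(\mathbb R)$ and $\hat s=n^{-2}\sum_{t,t'}|X_t-X_{t'}|$. Given a truncation level $v_n$, the statistic is
\begin{align}\label{stat_eq}
T_n=\sup_{I\in\mathcal I_n}\frac{\max\{-\hat M(I),0\}}{\hat V(I)^{1/2}},\qquad
\mathcal I_n=\left\{I:\ \hat V(I)\ge v_n,\ \ \frac{\hat V(I)}{\hat V}\ge\frac{|I|}{\hat s\log n}\right\},
\end{align}
with $T_n=0$ if $\mathcal I_n$ is empty. This is $n^{1/2}$ times the statistic of Armstrong (2012), with $v_n=n\underline\sigma_n^2$, uncentered second moments, and one added restriction. The restriction removes windows in which the data are much sparser than average, such as those at the edge of the range of a random walk. For the evenly spread covariates of Section \ref{feedback_sec}, it has no effect with probability approaching one (wpa1).

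A \emph{state} is an adapted process $S_0,\ldots,S_n$, with values in a standard Borel space, such that $X_{t+1}$ is a function of $S_t$ and the law of $(Y_{t+1},S_{t+1})$ given $\F_t$ depends only on $t$ and $S_t$. The state need not be observed. For an integer $m\ge1$, the data have \emph{memory at most $m$} if some state satisfies
\begin{align}\label{memory_eq}
\MI(S_t;S_{t+m})\le m\quad\text{for all } 0\le t\le n-m,
\end{align}
where $\MI$ is mutual information. Since $\MI(S_t;S_{t+j})$ is nonincreasing in $j$, it is enough to verify the bound at some lag $j\le m$.

Independent data have memory $1$, with $S_t=X_{t+1}$. A state in $\mathbb R^d$ has memory $O(j+d\log n)$ if, for a constant $K$, its coordinates have variance at most $n^K$ and its $j$ step transition density is at most $n^{Kd}$. This follows by writing the mutual information as a difference of differential entropies. Thus memory measures the amount of information that is retained, and does not restrict how long it is retained. A random walk never forgets, but its memory is $O(\log n)$ if its steps have finite variance and bounded density.

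\section{Asymptotic Distribution}

Let $\hat c_n=\hat V/v_n$ and
\begin{align*}
q_\kappa(c,r)=(2\log c)^{1/2}+\frac{\kappa\log\log c-\log(2\pi^{1/2})+r}{(2\log c)^{1/2}}.
\end{align*}
The critical value for iid data is $q_{3/2}(\hat c_n,r_\alpha)$, where $r_\alpha=-\log(-\log(1-\alpha))$.

\begin{theorem}\label{main_thm}
Suppose that (\ref{null_eq}) holds and that, for constants $K\ge1$, $p\in(2,\infty]$ and $H\in[0,1)$,
\begin{itemize}
\item[(i)] $E(|Y_t|^p|\F_{t-1})\le K^p$ (or $|Y_t|\le K$ if $p=\infty$), and $\hat V\ge n/K$ wpa1.
\item[(ii)] For some nonrandom $s_n>0$, $E|X_t|\le Ks_n$ and, for all $j\ge1$, $X_{t+j}$ has a density given $\F_{t-1}$ that is bounded by $Ks_n^{-1}(n/j)^H$.
\item[(iii)] The data have memory at most $m_n$.
\item[(iv)] $v_n\ge n^{2/p}(\log n)^A$ and $m_n\le (n/v_n)(\log n)^{-A}$, where $A=110+30/(1-H)$.
\end{itemize}
Then, for every $r\in\mathbb R$,
\begin{align*}
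\liminf_n P\left(T_n\le q_{3/2}(\hat c_n,r)\right)\ge\exp(-e^{-r}).
\end{align*}
If $E(Y_t|\F_{t-1})=0$ for all $t$, the probability converges to $\exp(-e^{-r})$.
\end{theorem}

The test does not use $s_n$, $H$, $m_n$ or the state. I have not tried to make $A$ small, and for iid data the earlier papers need far fewer logarithms. When $m_n$ is bounded by a power of $\log n$, condition (iv) allows $v_n=n^\delta$ for any $2/p<\delta<1$.

Condition (ii), which resembles one used by Wang and Phillips (2009), keeps the covariate moving. It holds with $H=0$ and $s_n=1$ if the first moments and one step conditional densities are bounded. The case $H=1/2$ covers unit roots.

\begin{corollary}\label{ar_cor}
Let
\begin{align*}
Y_t=g(X_t)+\varsigma(X_t)e_t,\qquad X_{t+1}=\rho X_t+\zeta_t,\qquad X_1=0,
\end{align*}
where the pairs $(e_t,\zeta_t)$ are iid with mean zero and $\F_t$ is generated by the pairs up to date $t$. Suppose that $Ee_t^2=1$, $E|e_t|^p\le K$ for some finite $p>2$, the variance and density of $\zeta_t$ are at most $K$, $0\le g\le K$, $1/K\le\varsigma\le K$ and $|\rho|\le1+K/n$. Let $v_n=n^\delta$ with $2/p<\delta<1$. Then the test that rejects when $T_n>q_{3/2}(\hat c_n,r_\alpha)$ has asymptotic level $\alpha$ uniformly over $\rho$, $g$, $\varsigma$ and the joint law of $(e_t,\zeta_t)$. When $g=0$, its rejection probability converges uniformly to $\alpha$.
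\end{corollary}

The corollary includes $e_t=\zeta_t$ with $\rho=1$. In that case the least squares $t$ statistic has the Dickey-Fuller limit, and the variances of the windows remain random as $n$ grows. Neither feature affects the limit of $T_n$.

\section{Unrestricted Feedback}\label{feedback_sec}

This section drops the bound on memory. Call a process \emph{regular} if, for a constant $K\ge1$, $|Y_t|\le K$, $X_t\in[0,1]$, the density of $X_{t+1}$ given $\F_{t-1}$ is at most $K$, and wpa1
\begin{align}\label{spread_eq}
\hat V(I)\ge n|I|/K\quad\text{for all intervals } I\subseteq[0,1]\text{ with } n|I|\ge v_n.
\end{align}
Condition (\ref{spread_eq}) takes the place of the lower bounds on the density and conditional variance in the iid theory. Regular processes satisfy (i) and (ii) with $p=\infty$ and $H=0$.

\begin{theorem}\label{feedback_thm}
Suppose that $(\log n)^{140}\le v_n\le n(\log n)^{-140}$.
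\begin{itemize}
\item[(a)] There is a constant $C$, depending only on $K$, such that every regular process satisfying (\ref{null_eq}) has, for every $r$,
\begin{align*}
\limsup_n P\left(T_n>q_{5/2}(\hat c_n,r)\right)\le Ce^{-r}.
\end{align*}
\item[(b)] There is an absolute constant $C$ such that, for every $r$, some regular process with $K=4$, $E(Y_t|\F_{t-1})=0$ and memory at most $C(n/v_n)(\log n)^2$ has
\begin{align*}
\liminf_n P\left(T_n>q_{5/2}(\hat c_n,r)\right)\ge1-\exp(-e^{-r}/C).
\end{align*}
For every $\kappa<5/2$ and $r$, some such process has $P(T_n>q_\kappa(\hat c_n,r))\to1$.
\end{itemize}
\end{theorem}

Let $c=n/v_n$. Among regular processes, the two theorems show that the squared critical value needed for a fixed level is
\begin{align*}
2\log c+3\log\log c+O(1)&\quad\text{if the memory is limited to } c(\log n)^{-140},\\
2\log c+5\log\log c+O(1)&\quad\text{if memory } Cc(\log n)^2 \text{ or more is allowed.}
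\end{align*}
In the process used for part (b), the outcomes are fair coin tosses. The covariates are iid uniform until some window looks significant, and that window is avoided from then on. This is optional stopping applied to a single window. To know which window to stop, the process keeps running sums for all of them. Theorem \ref{main_thm} shows that no rule with substantially less memory can have the same effect.

\section{Power}

The next result applies to both critical values and does not restrict the memory.

\begin{proposition}\label{power_prop}
Suppose that (i) and (ii) hold, $E(Y_t^2|\F_{t-1})\ge1/K$ and $v_n\ge1$. Let $I_n$ be nonrandom intervals and $N_n=n|I_n|/s_n$. Suppose that $N_n/\#\{t:X_t\in I_n\}=O_P(1)$ and that $E(Y_t|\F_{t-1})\le-d_n<0$ whenever $X_t\in I_n$. If $N_n/v_n\to\infty$ and $d_n^2N_n/\log n\to\infty$, then $T_n/(\log n)^{1/2}\to\infty$ in probability.
\end{proposition}

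If the conditional mean is at most $-2d_n+K|X_t-x_0|^\gamma$, we can take $|I_n|$ proportional to $d_n^{1/\gamma}$. Provided that $I_n$ is visited as often as the proposition requires and $v_n\le(n/s_n)^{2\gamma/(2\gamma+1)}$, the violation is detected when $d_n$ is of larger order than $(s_n\log n/n)^{\gamma/(2\gamma+1)}$. For $s_n=1$ this is the iid rate of Armstrong and Chan (2016). At a unit root, $n/s_n=n^{1/2}$ takes the place of the sample size.

\section{Conclusion}

Under moment and density conditions, the extreme value critical values for variance weighted KS statistics remain valid under any feedback whose memory is below the number of disjoint windows by a power of $\log n$. For regular processes, unrestricted feedback costs one additional iterated logarithm. The exact power of $\log n$ at which the change occurs remains open, as does the constant in Theorem \ref{feedback_thm}.

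\section*{Appendix A: Proof of Theorem \ref{main_thm}}

We cut the sample into blocks and condition on the state at the ends of the blocks. The blocks become independent, but the window sums acquire nonzero means. Lemma \ref{info_lemma} shows that these means matter for few windows. Lemma \ref{gauss_lemma} disposes of those windows and replaces the rest by increments of a Brownian motion.

Rescale the data so that $s_n=1$ and the moment bound in (i) is $1$. This changes $K$ and $v_n$ by constant factors. Write $v=v_n$, $m=m_n$ and
\begin{align*}
L=\log n,\quad \epsilon=L^{-30},\quad\beta=L^{-12},\quad\eta=L^{-8},\quad
B=\lceil\epsilon^{-1/(1-H)}\rceil,\quad y=(nL)^{1/p}.
\end{align*}
Throughout, $n$ is large and $C$ denotes a constant that may change from line to line. By (iv), $1\le y\le\epsilon^2v^{1/2}$ and $m\le n/(2B)$. Block $b$ consists of the dates $t_{b-1}<t\le t_b$, where $t_b=\lfloor bn/B\rfloor$. We take unions of $n^C$ events of probability at most $C\exp(-L^{3/2}/C)$ without comment.

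We use the following known results.
\begin{itemize}
\item[(F)] (Freedman, 1975.) For a martingale starting at zero with increments bounded by $z$, the probability that it reaches $x$ with predictable variation at most $Q$ is at most $\exp\{-x^2/(2Q+2zx/3)\}$.
\item[(G1)] (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1.) Consider a sum of $B\ge4$ independent centered vectors in $\mathbb R^d$, $d\ge3$, whose entries are bounded by $z$. If the coordinates of the sum have variances in $[1/2,2]$, its maximum is within $C(z^2\log^7(dB))^{1/6}$, in Kolmogorov distance, of the maximum of a centered Gaussian vector with the same covariance.
\item[(G2)] (Chernozhukov, Chetverikov and Kato, 2013, Lemma 3.1.) If two centered Gaussian vectors in $\mathbb R^d$ have covariances that differ entrywise by at most $\Delta$, and one has unit variances, their maxima are within $C\Delta^{1/3}(1\vee\log(d/\Delta))^{2/3}$ in Kolmogorov distance.
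\item[(K)] (Kabluchko, 2007, Theorem 1.6.) For a Brownian motion $W$, let $\Gamma(a,w)$ be the supremum of $(W(x')-W(x))/(x'-x)^{1/2}$ over $0\le x<x'\le a$ with $x'-x\ge w$. Then $P(\Gamma(a,w)\le q_{3/2}(a/w,r))\to\exp(-e^{-r})$ as $a/w\to\infty$.
\end{itemize}

\subsection*{Reduction to bounded martingale differences}

Let $Y_t'=Y_t\1\{|Y_t|\le y\}+E(Y_t\1\{|Y_t|>y\}|\F_{t-1})$. The second term is at most $y/n$ in absolute value, and $\max_t|Y_t|\le y$ wpa1. Hence, wpa1,
\begin{align}\label{trunc_eq}
\textstyle\sum_t|Y_t-Y_t'|\le y,\qquad\sum_t|Y_t^2-Y_t'^2|\le3y^2.
\end{align}
Add to the filtration independent fair signs $\chi_t$, with $\chi_t$ revealed at date $t$, and put
\begin{align*}
U_t=-Y_t'+(1+\chi_t)E(Y_t|\F_{t-1}).
\end{align*}
Then $U_t$ is a martingale difference, $|U_t|\le4y$, and $U_t\ge-Y_t'$ with equality if (\ref{null_eq}) binds. Also $\sigma_t^2\equiv E(U_t^2|\F_{t-1})=E(Y_t'^2|\F_{t-1})\le2$. Let $M(J)$, $V(J)$ and $N(J)$ be the sums of $U_t$, $\sigma_t^2$ and $1$ over the dates with $X_t\in J$. Let $M_b(J)$, $V_b(J)$ and $N_b(J)$ be the same sums within block $b$.

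\begin{lemma}\label{crude_lemma}
Wpa1, $\max_t|X_t|\le n^2$, $L^{-1/4}\le\hat s\le L^{1/2}$ and, for all intervals $J$ and all $b$,
\begin{align*}
&N(J)\le L^2(1+n|J|), &&N_b(J)\le L^2(1+\epsilon n|J|),\\
&|M(J)|\le CL^2(y+(n|J|)^{1/2}), &&|\hat V(J)-V(J)|\le CL^2y(y+(n|J|)^{1/2}).
\end{align*}
\end{lemma}
\begin{proof}
The upper bounds on $\max_t|X_t|$ and $\hat s$ follow from Markov's inequality. By (ii), the expected fraction of pairs with $|X_t-X_{t'}|\le2L^{-1/4}$ is at most $1/n+CL^{-1/4}$. This gives the lower bound on $\hat s$.

Fix $J$ and a run of $\ell$ consecutive dates. Given $\F_{t-1}$, the expected number of visits to $J$ from date $t$ to the end of the run is at most $a=1+C|J|n^H\ell^{1-H}$. Whether $t$ is the date of the $i$th visit is known at $t-1$. Applying Markov's inequality at every $\lceil2a\rceil$th visit (Khasminskii's argument), the number of visits exceeds $j\lceil2a\rceil$ with probability at most $2^{-j}$. Take $j=\lceil L^{3/2}\rceil$, with $\ell=n$ for the whole sample and $\ell\le2n/B$ for a block. A union bound over intervals with endpoints in $n^{-1}\mathbb Z\cap[-n^2,n^2]$ gives the first two inequalities with $CL^{3/2}$ in place of $L^2$. They extend to all $J$ by rounding the endpoints outward.

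For intervals with these endpoints, the predictable variation of $M(J)$ is at most $2N(J)$, and that of $\sum_t(Y_t'^2-\sigma_t^2)\1\{X_t\in J\}$ is at most $8y^2N(J)$. The last two inequalities follow from (F) and (\ref{trunc_eq}). Rounding a general interval changes it by at most $4L^2$ observations, so they hold for all $J$.
\end{proof}

\subsection*{Grid windows and conditioning}

For each $k\ge0$ with $w_k=2^kv\le3n$, the \emph{cells} of level $k$ are the intervals $(i\epsilon w_k/n,(i+1)\epsilon w_k/n]$, $i\in\mathbb Z$. A \emph{grid window} of level $k$ is a union of at most $R=L^2/\epsilon$ consecutive cells of that level that meets $[-n^2,n^2]$. We regard the level as part of the window, and write $w$ and $w'$ for the values of $w_k$ belonging to windows $I$ and $I'$. There are at most $n^C$ grid windows, and each has $n|I|\le L^2w$. By Lemma \ref{crude_lemma}, wpa1 every grid window satisfies
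\begin{align}\label{window_eq}
V(I)\le4L^4w,\qquad|M(I)|\le CL^3w^{1/2},\qquad\sup_{J\subseteq I}|\hat V(J)-V(J)|\le\epsilon w,
\end{align}
where the supremum is over intervals, and every subinterval $J$ of a cell of level $k$ satisfies
\begin{align}\label{cell_eq}
V(J)\le CL^2\epsilon w_k,\qquad|M(J)|\le CL^2(\epsilon w_k)^{1/2}.
\end{align}

We need some bounds on the blocks to hold surely. Discard date $t$, by setting $U_t$ and $\sigma_t^2$ to zero, in any of three cases:
\begin{itemize}
\item $|X_t|>n^2$;
\item the level $0$ cell containing $X_t$ has already had at least $2L^2\epsilon^2v$ visits in the current block;
\item for some grid window $I$, the sum of the retained $U_{t'}\1\{X_{t'}\in I\}$ over earlier dates in the current block exceeds $\beta w^{1/2}/2$ in absolute value.
\end{itemize}
The rule is predictable and uses only the current block. From now on $M$, $V$, $M_b$ and $V_b$ refer to the retained dates. The second case gives $V_b(I)\le6L^4\epsilon w=6L^{-2}\beta^2w$. By this bound, (F) and Lemma \ref{crude_lemma}, wpa1 nothing is discarded. For every grid window we now have, surely,
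\begin{align}\label{block_eq}
V_b(I)\le\beta^2w,\qquad|M_b(I)|\le\beta w^{1/2},
\end{align}
and the second bound also holds for partial sums within the block.

Let $\G_j=\sigma(S_{t_0},\ldots,S_{t_j})$ and $\G=\G_B$. Write $E_b=E(\cdot|\F_{t_{b-1}})$ and $\bar E=E(\cdot|\G)$. The variables $M_b(I)$ and $V_b(I)$ are functions of $S_{t_{b-1}}$ and of $(S_t,Y_t,\chi_t)$ for $t$ in block $b$. By the Markov property, the blocks are independent given $\G$. Moreover, for such a function $Z$ of block $b$ and any $j\ge b$,
\begin{align}\label{markov_eq}
E(Z|\G_j\vee\F_{t_{b-1}})=E(Z|S_{t_{b-1}},S_{t_b})=\bar EZ.
\end{align}
Define $\mu_b(I)=\bar EM_b(I)$ and the $\G$ measurable measure $\bar V(\cdot)=\bar EV(\cdot)$. The $\mu_b(I)$ are martingale differences for the filtration $(\G_b)$, and
\begin{align*}
\tau(I)=\min\Big\{j:\sum_{b\le j}\mu_b(I)^2>\beta^2w\Big\}
\end{align*}
is a stopping time for this filtration. Call $I$ \emph{tracked} if $\tau(I)\le B$.

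\begin{lemma}\label{info_lemma}
The expected number of tracked grid windows is at most $CLR^3Bm$.
\end{lemma}
\begin{proof}
Fix a level and a block $b$. Let $\xi$ be the vector of the $M_b(J)$, where $J$ runs over the cells of that level that meet $[-n^2,n^2]$. Let $\xi^-$ be the same vector without the last $m$ dates of the block, and let $\mu^-=\bar E\xi^-$. We have $E(e^{\theta U_t}|\F_{t-1})\le e^{\theta^2\sigma_t^2}$ for predictable $\theta$ with $|\theta|\le1/(4y)$. Since the cells are disjoint, (\ref{block_eq}) gives
\begin{align*}
E(e^{a'\xi^-}|S_{t_{b-1}})\le\exp(\beta^2w\|a\|^2)\quad\text{whenever }\|a\|_\infty\le1/(4y).
\end{align*}
Let $D$ be the Kullback-Leibler divergence of the law of $\xi^-$ given $(S_{t_{b-1}},S_{t_b})$ from its law given $S_{t_{b-1}}$. The Donsker-Varadhan inequality yields $a'\mu^-\le D+\beta^2w\|a\|^2$. The choice $a=\mu^-/(2\beta^2w)$ is allowed, because its entries are at most $1/(2\beta w^{1/2})\le1/(4y)$ in absolute value. Hence $\|\mu^-\|^2\le4\beta^2wD$.

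By the chain rule and the Markov property at date $t_b-m$,
\begin{align*}
ED=\MI(\xi^-;S_{t_b}|S_{t_{b-1}})\le\MI((S_{t_{b-1}},\xi^-);S_{t_b})\le\MI(S_{t_b-m};S_{t_b})\le m.
\end{align*}
Also $E\|\xi-\xi^-\|^2\le2m$ and $\beta^2w\ge1$. Therefore $E\sum_J\mu_b(J)^2\le C\beta^2wm$.

A grid window contains at most $R$ cells, and a cell lies in at most $R^2$ grid windows of its level. By the Cauchy-Schwarz inequality, $E\sum_I\sum_b\mu_b(I)^2\le CR^3B\beta^2wm$, where $I$ runs over the windows of this level. Each tracked window contributes more than $\beta^2w$ to the sum, and there are at most $CL$ levels.
\end{proof}

The next lemma shows that conditioning on $\G$ has little effect on second moments, and little effect on the mean up to time $\tau(I)$.

\begin{lemma}\label{conc_lemma}
Wpa1 the following hold for all grid windows $I,I'$ and all $j\le B$.
\begin{itemize}
\item[(a)] The sums over $b\le j$ of $V_b(I\cap I')$, $E_bV_b(I\cap I')$, $\bar EV_b(I\cap I')$ and $\bar E[M_b(I)M_b(I')]$ are within $\eta(ww')^{1/2}$ of one another.
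\item[(b)] $|\sum_{b\le\tau(I)\wedge B}\mu_b(I)|\le\eta w^{1/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
We first record a general fact. Let $Z_b$ be adapted to some filtration, with $|Z_b|\le z$, and let $\tilde E_b$ denote expectation given the preceding $\sigma$-field. Fix $Q>0$. Outside an event of probability $Ce^{-L^2}$, if either of $\sum_bZ_b^2$ and $\sum_b\tilde E_bZ_b^2$ is at most $Q$, then both are at most $2Q+2L^2z^2$ and
\begin{align}\label{fact_eq}
\max_j\Big|\sum_{b\le j}(Z_b-\tilde E_bZ_b)\Big|\le C(LQ^{1/2}+L^2z).
\end{align}
To see this, note that a variable $\omega\in[0,1]$ satisfies $Ee^{\omega}\le e^{2E\omega}$ and $Ee^{-\omega}\le e^{-E\omega/2}$. Applied conditionally to $Z_b^2/z^2$, these inequalities give two supermartingales, and Markov's inequality compares the two sums. Then (F) gives (\ref{fact_eq}).

For (a), use the filtrations $(\F_{t_b})$ and $(\G\vee\F_{t_b})$. By (\ref{markov_eq}), $\tilde E_b$ acts as $E_b$ for the first and as $\bar E$ for the second. Let $z=\beta^2(ww')^{1/2}$ and $Q=CL^4\beta^2ww'$, so that the right side of (\ref{fact_eq}) is at most $CL^{-9}(ww')^{1/2}$. For $Z_b=V_b(I\cap I')$, (\ref{window_eq}) and (\ref{block_eq}) give $\sum_bZ_b^2\le\beta^2w'V(I)\le Q$. This compares the first three sums, and shows that $\sum_bE_bV_b(I)\le5L^4w$.

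For $Z_b=M_b(I)M_b(I')$ we have $E_bZ_b=E_bV_b(I\cap I')$ and
\begin{align*}
\sum_bE_bZ_b^2\le\beta^2w'\sum_bE_bV_b(I)\le Q.
\end{align*}
Hence $\sum_bZ_b^2\le CQ$, and (\ref{fact_eq}) again applies to both filtrations. This compares the fourth sum with the second.

For (b), apply (\ref{fact_eq}) to $Z_b=\mu_b(I)\1\{b\le\tau(I)\}$ with the filtration $(\G_b)$, $z=\beta w^{1/2}$ and $Q=2\beta^2w$.
\end{proof}

\subsection*{Gaussian approximation}

Let $F(x)=\bar V((-\infty,x])$, and call $(F(x),F(x')]$ the \emph{image} of $(x,x']$. Let $W$ be a Brownian motion independent of everything else, and let $G(I)$ be its increment over the image of $I$. Given $\G$, the $G(I)$ are centered Gaussian with covariances $\bar V(I\cap I')$. Put $u_0=(2\log(n/v))^{1/2}$.

\begin{lemma}\label{gauss_lemma}
Let $\A$ be a $\G$ measurable set of grid windows with $w/2\le\bar V(I)\le3w$, and let
\begin{align*}
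Z(\A)=\max_{I\in\A}\frac{M(I)}{\bar V(I)^{1/2}},\qquad Z^*(\A)=\max_{I\in\A}\frac{G(I)}{\bar V(I)^{1/2}}.
\end{align*}
If $u$ is $\G$ measurable and $u\ge u_0+L^{-2}$ wpa1, then
\begin{align*}
P(Z^*(\A)\le u-L^{-2})-o(1)\le P(Z(\A)\le u)\le P(Z^*(\A)\le u+L^{-2})+o(1).
\end{align*}
\end{lemma}
\begin{proof}
We first show that wpa1 no tracked window contributes a value above $u_0$ to either maximum. For $Z^*$, each window does so with conditional probability at most $e^{-u_0^2/2}=v/n$, and the claim follows from Lemma \ref{info_lemma} and (iv).

For $Z$, fix $I$ and $j\le B$. By (\ref{markov_eq}), the variables
\begin{align*}
M_b(I)-\mu_b(I)\1\{b\le j\},\qquad b=1,\ldots,B,
\end{align*}
are martingale differences for the filtration $(\G_j\vee\F_{t_b})_{b\ge0}$. They are bounded by $2\beta w^{1/2}$, and $\{\tau(I)=j\}$ belongs to the initial $\sigma$-field. Suppose that $\tau(I)=j$ and that the conclusions of Lemma \ref{conc_lemma} hold. Then the sum of these differences is at least $M(I)-\eta w^{1/2}$, and its predictable variation is at most
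\begin{align*}
\sum_{b\le j}\bar E[M_b(I)^2]+\sum_{b>j}E_bV_b(I)\le\bar V(I)+3\eta w.
\end{align*}
Cover $[w/2,3w]$ by $C/\eta$ nonrandom intervals $[a,a+\eta w]$ with $a\ge w/2$. If $\bar V(I)$ lies in one of them and $M(I)>u_0\bar V(I)^{1/2}$, the martingale reaches $u_0a^{1/2}-\eta w^{1/2}$ with variation at most $a+4\eta w$. Since $u_0^2(\eta+\beta u_0)\to0$, (F) bounds the probability of this last event, given $\G_j$, by $2e^{-u_0^2/2}=2v/n$. Multiply by $P(\tau(I)=j)$ and sum over $a$, $j$ and $I$. By Lemma \ref{info_lemma} and (iv), the total is at most
\begin{align*}
C\eta^{-1}LR^3Bmv/n=CL^{105}Bmv/n\to0.
\end{align*}

We may therefore remove the tracked windows from $\A$, which leaves a $\G$ measurable set. For the remaining windows, $|\sum_b\mu_b(I)\mu_b(I')|\le\beta^2(ww')^{1/2}$. By Lemma \ref{conc_lemma}, on a $\G$ measurable event of probability approaching one,
\begin{align*}
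|\bar EM(I)|\le\eta w^{1/2},\qquad
|\mathrm{cov}(M(I),M(I')|\G)-\bar V(I\cap I')|\le2\eta(ww')^{1/2}.
\end{align*}
Given $\G$, the vector with entries $(M(I)-\bar EM(I))/\bar V(I)^{1/2}$ is a sum of $B$ independent centered vectors with entries bounded by $3\beta$. Its dimension is at most $n^C$, and we can repeat coordinates to make it at least $3$. By (G1) and (G2), its maximum is within $C(\beta^2L^7)^{1/6}+C\eta^{1/3}L^{2/3}\to0$ of $Z^*$ in conditional Kolmogorov distance. The centering changes the maximum by at most $2\eta\le L^{-2}$.
\end{proof}

\subsection*{Completion of the proof}

By Chebyshev's inequality and (\ref{trunc_eq}), $\hat V-V(\mathbb R)=O_P(yn^{1/2})=o_P(n)$. By conditional independence of the blocks, $V(\mathbb R)-\bar V(\mathbb R)=O_P(nB^{-1/2})$. Thus $\hat V\le3n$ wpa1, and $\bar c=\bar V(\mathbb R)/v$ satisfies $\hat c_n/\bar c\to1$ in probability. Multiplying $c$ by $1+o_P(1)$, or adding $O(L^{-2})$ to $q_{3/2}(c,r)$, amounts to changing $r$ by $o_P(1)$. Since the limit is continuous in $r$, it suffices to treat the threshold $u=q_{3/2}(\bar c,r)$. As $\bar c\ge n/(2Kv)$ wpa1, we have $u\ge u_0+L^{-1}$ wpa1.

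\emph{Upper bound on $T_n$.} The following statements hold wpa1. Take $I\in\mathcal I_n$, and choose the level with $w\le\hat V(I)<2w$. By (\ref{stat_eq}), $n|I|\le2KL^{3/2}w$. Hence the union $I^+$ of the cells that meet $I$ is a grid window. By (\ref{trunc_eq}), (\ref{window_eq}), (\ref{cell_eq}) and Lemma \ref{conc_lemma},
\begin{align*}
|\bar V(I^+)-\hat V(I)|\le2\eta w,\qquad-\hat M(I)\le M(I^+)+\eta w^{1/2}.
\end{align*}
Let $\A^+$ be the set of grid windows with $(1-2\eta)w\le\bar V(I)\le3w$. Since $|M(I^+)|\le CL^3w^{1/2}$, we obtain $T_n\le\max\{Z(\A^+)+L^{-2},0\}$. Also $Z^*(\A^+)\le\Gamma(\bar V(\mathbb R),(1-2\eta)v)$. Lemma \ref{gauss_lemma} and (K), applied given $\G$, prove the first claim of the theorem.

\emph{Lower bound when (\ref{null_eq}) binds.} Call an interval \emph{sparse} if $\bar V(I)<nL^{-1/2}|I|$. Let $\A^-$ be the set of grid windows that are not sparse and satisfy $\max\{w,(1+2\eta)v\}\le\bar V(I)\le3w$. Wpa1, these windows have $|\hat V(I)-\bar V(I)|\le2\eta w$ and $|\hat M(I)+M(I)|\le y$, while $\hat V/(\hat sL)\le3nL^{-3/4}$. Hence $\A^-\subseteq\mathcal I_n$ and $T_n\ge Z(\A^-)-L^{-2}$ wpa1. It remains to show that $\A^-$ is rich enough.

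Let $\mathcal X=(-L^{1/4},L^{1/4}]$. Since $E|X_t|\le K$, we have $\bar V(\mathbb R\setminus\mathcal X)=o_P(n)$. Let $\Gamma'$ be the supremum of the standardized increments of $W$ over intervals of length at least $(1+2\eta)v$ in the image of $\mathcal X$. By (K), $P(\Gamma'\le u)\to\exp(-e^{-r})$.

Let $\mathcal E$ be the union of all sparse intervals in $[-2L^{1/4},2L^{1/4}]$ that are unions of cells. A minimal subfamily with the same union covers each point at most twice, so $\bar V(\mathcal E)\le8nL^{-1/4}$. Joining the pieces of $W$ over the images of the components of $\mathcal E$ gives a Brownian motion on an interval of length $o(n)$. By (K), wpa1 none of its standardized increments over lengths of at least $v$ exceeds $u$.

Now take an interval in the definition of $\Gamma'$, and choose the level for which its length lies in $[w,2w)$. Let $I$ be a minimal union of consecutive cells of that level, each meeting $\mathcal X$, whose image contains the interval. If $I$ is sparse, the interval lies in the image of a component of $\mathcal E$ and has just been dealt with. Suppose that $I$ is not sparse. By (\ref{cell_eq}) and Lemma \ref{conc_lemma}, each cell has $\bar V$ measure at most $2\eta w$, so the image of $I$ overshoots by at most $2\eta w$ at each end. Then $\bar V(I)\le3w$ and $n|I|\le3L^{1/2}w$, so $I\in\A^-$. Wpa1, $|W(x')-W(x)|\le L(1+x'-x)^{1/2}$ for all $0\le x\le x'\le2n$. The standardized increment over the interval is therefore within $CL\eta^{1/2}\le L^{-2}$ of $G(I)/\bar V(I)^{1/2}$.

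Thus, wpa1, $\Gamma'>u$ implies $Z^*(\A^-)>u-L^{-2}$. Lemma \ref{gauss_lemma} gives $P(T_n\le u-3L^{-2})\le P(\Gamma'\le u)+o(1)$. Together with the first claim, this proves the second. \qed

\section*{Appendix B: Proof of Theorem \ref{feedback_thm}}

\emph{Part (a).} Rescale so that $|Y_t|\le1$. Define $U_t$, $M$, $V$ and $N$ as in Appendix A, with $y=1$ and nothing discarded. Lemma \ref{crude_lemma} does not use the state, so it applies. The density bound and (F), applied to the indicators $\1\{X_t\in J\}$, also give wpa1
\begin{align}\label{count_eq}
V(J)\le2N(J)\le Cn|J|\quad\text{for all intervals with }n|J|\ge L^2.
\end{align}
We may restrict attention to $I\subseteq[0,1]$. If $\hat V(I)\ge v$, (\ref{spread_eq}) gives $n|I|\le C\hat V(I)$. Since $\hat s\ge L^{-1/4}$, this also shows that the second restriction in (\ref{stat_eq}) has no effect wpa1.

Let $u=q_{5/2}(n/(Cv),r)$, with $C$ chosen so that $u\le q_{5/2}(\hat c_n,r)$ wpa1. Suppose that $-\hat M(I)>u\hat V(I)^{1/2}$ and $w\le\hat V(I)<2w$, where $w=2^kv\le n$. Partition the line into new cells of length $\delta=w/(nu^2)$, and let $I_0$ be the union of those contained in $I$. By (\ref{count_eq}) and Lemma \ref{crude_lemma}, $w/2\le V(I_0)\le3w$. There are at most $Cu^4n/w$ possibilities for $I_0$.

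Let $j^*$ be the largest $j$ with $n2^{-j}\delta\ge L^2$. For $1\le j\le j^*$, let $\mathcal D_j$ be the set of the $2^{j+1}$ dyadic subintervals of length $2^{-j}\delta$ of the two cells adjacent to $I_0$. The set $I\setminus I_0$ is a disjoint union of at most two members of each $\mathcal D_j$ and a remainder containing at most $CL^2$ observations. Write $\Sigma$ for the sum of $M(J)$ over these members. Lemma \ref{crude_lemma} gives $\hat V(I)^{1/2}\ge V(I_0)^{1/2}-CL^2$, so
\begin{align*}
M(I_0)+\Sigma\ge uV(I_0)^{1/2}-CL^3.
\end{align*}
Let $\psi(\lambda)=\lambda^2/2+4\lambda^3$, so that $E(e^{\lambda U_t}|\F_{t-1})\le e^{\psi(\lambda)\sigma_t^2}$ for $0\le\lambda\le1/4$. Choose $\lambda=iw^{-1/2}$, with $i$ an integer in $[1,2u]$, within $w^{-1/2}$ of $uV(I_0)^{-1/2}$. Then
\begin{align}\label{tilt_eq}
\lambda M(I_0)-\psi(\lambda)V(I_0)+\lambda\Sigma\ge u^2/2-C.
\end{align}

Put $\pi_j=2^{-j/2}/5$ and $\theta_j=\lambda/\pi_j$. For $J\in\mathcal D_j$, write $\lambda M(J)=\pi_j(\theta_jM(J)-j)+j\pi_j$. Since $2\sum_j\pi_j\le1$ and $\sum_jj\pi_j<\infty$,
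\begin{align*}
e^{\lambda\Sigma}\le C\Big(1+\sum_{j\le j^*}\sum_{J\in\mathcal D_j}e^{\theta_jM(J)-j}\Big).
\end{align*}
For $J\in\mathcal D_j$ we have $\theta_j\le10(n|J|)^{-1/2}\le1/4$, so $\psi(\theta_j)V(J)\le C$ by (\ref{count_eq}). Hence (\ref{tilt_eq}) implies
\begin{align*}
e^{\lambda M(I_0)-\psi(\lambda)V(I_0)}\Big(1+\sum_{j\le j^*}e^{-j}\sum_{J\in\mathcal D_j}e^{\theta_jM(J)-\psi(\theta_j)V(J)}\Big)\ge e^{u^2/2}/C.
\end{align*}
Each $J$ is disjoint from $I_0$. For fixed $(k,I_0,\lambda)$, the left side is therefore the final value of a nonnegative supermartingale that starts below $1+2\sum_j(2/e)^j$. By Markov's inequality and a union bound over $(k,I_0,\lambda)$,
\begin{align*}
P(T_n>u)\le C\sum_{k\ge0}\frac{n}{2^kv}\,u^5e^{-u^2/2}+o(1)\le Ce^{-r}+o(1).
\end{align*}

\emph{Part (b).} Let $c=n/v$, $u=q_{5/2}(c,r+1)$ and $h=A_0/u^2$, where $A_0$ is a large absolute constant. Take $\lfloor c/5\rfloor$ disjoint segments of length $5v/n$ in $[0,1]$. In the segment with left endpoint $x$, monitor the windows and dates
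\begin{align*}
I=(x+a_1v/n,\ x+(4+a_2)v/n],\qquad t=\lceil n(1+a_3)/2\rceil,\qquad a\in(h\mathbb Z\cap[0,1])^3.
\end{align*}
Note that $t|I|\ge3v/2$. Let the $X_t^0$ be iid uniform on $[0,1]$, let the $Y_t$ be independent fair signs, and put
\begin{align*}
Z(I,t)=-(t|I|)^{-1/2}\sum_{t'\le t}Y_{t'}\1\{X^0_{t'}\in I\}.
\end{align*}
These variables have unit variances and covariances $(t\wedge t')|I\cap I'|/(tt'|I||I'|)^{1/2}$. The covariance is zero across segments, and it is at most $1-\|a-a'\|_1/C$ within a segment, for an absolute constant $C$. By (G1) with $z=v^{-1/2}$, we may treat the variables as Gaussian when computing the limiting probability that one of them exceeds $u$. The segments are then independent.

Let $\bar\Phi$ be the standard normal tail. Two standard normal variables with correlation $\varrho\ge0$ both exceed $u$ with probability at most
\begin{align*}
\bar\Phi\big(u(2/(1+\varrho))^{1/2}\big)\le\bar\Phi(u)e^{-u^2(1-\varrho)/4}.
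\end{align*}
For fixed $a$, the sum of these bounds over $a'\ne a$ in the same segment is at most $\bar\Phi(u)/2$ when $A_0$ is large enough. By Bonferroni's inequality, each segment has an exceedance with probability at least $h^{-3}\bar\Phi(u)/2\ge e^{-r}/(Cc)$. Some monitored $Z(I,t)$ therefore exceeds $u$ with probability at least $1-\exp(-e^{-r}/C)-o(1)$.

Now define the process. Set $X_t=X_t^0$ up to and including the first monitored date at which an exceedance occurs, and let $I^*$ be the first exceeding window in some fixed order. After that date, draw the $X_t$ independently and uniformly from $[0,1]\setminus I^*$. Let $\F_t$ be generated by $X_1,\ldots,X_{t+1}$ and $Y_1,\ldots,Y_t$. Then $E(Y_t|\F_{t-1})=0$, $\hat c_n=c$, and the conditional densities are at most $2$. The first half of the sample is iid, so (\ref{spread_eq}) holds with $K=4$.

By (F), wpa1 every monitored pair $(I,t)$ has $t|I|(1+O(Lv^{-1/2}))$ of the points $X_1^0,\ldots,X_t^0$ in $I$. The window $I^*$ receives no observations after it is chosen. So, wpa1, an exceedance implies that $I^*\in\mathcal I_n$ and $T_n\ge u(1-CLv^{-1/2})>q_{5/2}(c,r)$.

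For the state at date $t$, take $X_{t+1}$ together with a table. The table records $I^*$, if it has been chosen, and the running sums of the outcomes over the $O(cu^2)$ intervals cut out by the endpoints of the monitored windows. Its entropy is at most $CcL^2$. Given the table at date $t+1$, $X_{t+2}$ is independent of $S_t$. Hence $\MI(S_t;S_{t+1})\le CcL^2$, which is the bound on memory.

Finally, if $\kappa<5/2$, then for every fixed $r'$ we have $q_\kappa(c,r)\le q_{5/2}(c,r')$ for large $n$. The last claim follows by using the construction for $r'$ and letting $r'\to-\infty$ slowly with $n$. \qed

\section*{Appendix C: Remaining Proofs}

\begin{proof}[Proof of Corollary \ref{ar_cor}]
It suffices to verify the conditions of Theorem \ref{main_thm} along an arbitrary sequence of parameter values. Condition (i) follows from the moment bounds and the law of large numbers for martingales. Let $s_j^2=\sum_{i=0}^{j-1}\rho^{2i}$, so that $E|X_t|\le K^{1/2}s_n$. If independent variables have densities bounded by $K$, any linear combination whose coefficients have unit Euclidean norm has density bounded by $2^{1/2}K$ (Rudelson and Vershynin, 2015, Theorem 1.2). The density of $X_{t+j}$ given $\F_{t-1}$ is thus at most $2^{1/2}K/s_j$. Since $s_n^2\le e^{2K}\lceil n/j\rceil s_j^2$, (ii) holds with $H=1/2$.

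Take $S_t=X_{t+1}$. Its differential entropy is at most $\frac12\log(Cn)$, and that of $\zeta_t$ is at least $-\log K$. Hence $\MI(S_t;S_{t+1})\le C\log n$, which gives (iii) and (iv).
\end{proof}

\begin{proof}[Proof of Proposition \ref{power_prop}]
By (ii), the expected number of visits to $I_n$ is at most $1+CN_n$. So $\hat V(I_n)=O_P(N_n)$, and $\hat M(I_n)$ differs from the sum of its conditional means by $O_P(N_n^{1/2})$. By the von Bahr-Esseen inequality for martingales, with exponent $\min\{p/2,2\}$, $\hat V(I_n)$ differs from the sum of its conditional means by $o_P(N_n)$. Therefore $N_n/\hat V(I_n)=O_P(1)$.

The bound $\hat s\ge s_nL^{-1/4}$ in Lemma \ref{crude_lemma} uses only (ii). It gives $\hat V|I_n|/(\hat sL)=o_P(N_n)$, so $I_n\in\mathcal I_n$ wpa1. The ratio $-\hat M(I_n)/\hat V(I_n)^{1/2}$ is at least $d_nN_n^{1/2}/O_P(1)-O_P(1)$, and the claim follows.
\end{proof}

\section*{References}
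\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D. W. K. and X. Shi (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81.
\item Armstrong, T. B. (2012). On the asymptotic distribution of variance weighted KS statistics. arXiv:1202.0101.
\item Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. \emph{Journal of Econometrics} 181.
\item Armstrong, T. B. and H. P. Chan (2016). Multiscale adaptive inference on conditional moment inequalities. \emph{Journal of Econometrics} 194.
\item Belloni, A. and R. I. Oliveira (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. Preprint.
\item Brutsche, J. and A. Rohde (2024). Sharp adaptive and pathwise stable similarity testing for scalar ergodic diffusions. \emph{Annals of Statistics} 52.
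\item Cattaneo, M. D., R. P. Masini and W. G. Underwood (2025). Yurinskii's coupling for martingales. \emph{Annals of Statistics} 53.
\item Chernozhukov, V., D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Annals of Statistics} 41.
\item Chernozhukov, V., D. Chetverikov and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. \emph{Annals of Probability} 45.
\item Chernozhukov, V., S. Lee and A. M. Rosen (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81.
\item Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. \emph{Econometric Theory} 34.
\item de la Pe\~na, V. H., T. L. Lai and Q.-M. Shao (2009). \emph{Self-Normalized Processes}. Springer.
\item Duffy, J. A. (2017). Uniformly valid inference in nonparametric predictive regression. arXiv:1509.05017.
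\item Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3.
\item Kabluchko, Z. (2007). Extreme-value analysis of standardized Gaussian increments. arXiv:0706.1849.
\item Kasparis, I., E. Andreou and P. C. B. Phillips (2015). Nonparametric predictive regression. \emph{Journal of Econometrics} 185.
\item K\"ohne, J. and F. Mies (2025). At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.
\item Li, D., W. Liu, Q. Wang and W. B. Wu (2017). Simultaneous confidence bands in nonlinear regression models with nonstationarity. \emph{Statistica Sinica} 27.
\item Liu, W. and W. B. Wu (2010). Simultaneous nonparametric inference of time series. \emph{Annals of Statistics} 38.
\item Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Transactions of the American Mathematical Society} 145.
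\item Rudelson, M. and R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{International Mathematics Research Notices}.
\item Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}.
\item Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NIPS}.
\item Wang, Q. and P. C. B. Phillips (2009). Asymptotic theory for local time density estimation and nonparametric cointegrating regression. \emph{Econometric Theory} 25.
\item Xu, A. and M. Raginsky (2017). Information-theoretic analysis of generalization capability of learning algorithms. \emph{NIPS}.
\end{list}

\end{document}
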